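\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,tcolorbox}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathtt{M}}
\newcommand{\rate}{\mathtt{rate}}
\newcommand{\one}{\mathbf{1}}
\tcbset{colback=white,boxrule=1pt,arc=4pt}

\title{A Sharp Computational Threshold for\\ List Online Classification with Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the mistake bound of the List Perceptron can be improved. This algorithm, due to Moran, Sharon, Tsubari and Yosebashvili, predicts $k$ labels and errs at most $k(k+1)/\gamma^2$ times on sequences in the unit ball whose $k$'th margin is $\gamma$. They asked whether it is optimal.

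The answer depends on running time. Under the random constraint satisfaction hypothesis of Barak, Kindler and Steurer, no polynomial-time deterministic learner improves the constant $k(k+1)$, for any $k$. Under the same hypothesis, the optimal constant for polynomial-time randomized learners is exactly $k$, and we give an algorithm that attains it. With no limit on time, and with no assumption, the optimal constant lies between $k+1$ and $(1+o(1))k\ln k$ for deterministic learners and equals $(1+o(1))\ln k$ for randomized ones.
\end{abstract}

\section{Introduction}

A common way to produce a short list of candidate labels is to score every label with a linear function and report the $k$ highest. A list makes it unnecessary to distinguish between labels whose scores are nearly tied. The relevant margin is therefore the gap between the correct label and the label in position $k+1$.

\citet*{MSTY23} introduced this $k$'th margin in their study of list online classification. They proved that their List Perceptron makes at most $k(k+1)R^2/\gamma^2$ mistakes on inputs of norm at most $R$ whose $k$'th margin is $\gamma$. They asked whether a better algorithm exists (Section~5, Question~2).

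For $k=1$ the Perceptron is optimal up to a constant factor, as one sees by presenting orthogonal points with random labels (see e.g.\ \citealp[Theorem~11]{BPSTWZ19}). That argument gives nothing that grows with $k$. The sample complexity of list learning has since been studied closely \citep{HMMS26,Pab26}, but we know of no improvement on either side of the List Perceptron bound.

\begin{tcolorbox}
\begin{center}Guiding Questions\end{center}
\begin{itemize}
\item Is the factor $k(k+1)$ due to the analysis, to the algorithm, or to the problem?
\item How much of it can be saved by randomization, and how much by more computation?
\end{itemize}
\end{tcolorbox}

\subsection{Our Contribution}

The table gives the optimal coefficient of $R^2/\gamma^2$ as $\gamma\to0$, for any label space with more than $k$ labels. The $o(1)$ terms tend to zero as $k$ grows. The two polynomial-time lower bounds are conditional. Everything else is unconditional.

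\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & polynomial time & unrestricted\\ \hline
deterministic & $k(k+1)$ & between $k+1$ and $(1+o(1))\,k\ln k$\\
randomized & $k$ & $(1+o(1))\ln k$
\end{tabular}
\end{center}

\paragraph{Polynomial-Time Learners (Theorems~\ref{thm:hard} and~\ref{thm:rand}).}
Our main result is that the List Perceptron is optimal among polynomial-time deterministic learners, including its leading constant. A learner with a smaller constant would refute random constraint satisfaction problems (CSPs) with linearly many constraints, for a predicate that supports a pairwise uniform distribution. This would contradict the hypothesis of \citet*{BKS13}. The learner may use any representation and need not predict with linear scores. The same construction gives the lower bound $k$ for randomized learners, which we match with a new randomized List Perceptron.

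Our reduction follows the plan of \citet*{DLS13}, who obtained a computational--statistical gap for agnostic PAC learning of halfspaces from the hypothesis of \citet{Feige02}. Gaps between running time and mistake bounds are also known for specially constructed classes \citep{BKST25}. Here the class is a standard one and the data is realizable. The main new ingredient is a predicate that is exactly as hard as the List Perceptron allows (Lemma~\ref{lem:vote}).

\paragraph{Unrestricted Learners (Theorem~\ref{thm:unres}).}
With exponential time, the constant drops by a factor of about $k/\ln k$ in both rows. Thus the List Perceptron is not optimal for large $k$. For randomized learners, the conditional gap between efficient and unrestricted learning is exponential: $k$ against $\ln k$. A logarithmic factor remains open for unrestricted deterministic learners.

\subsection{Organization}
Section~\ref{sec:def} fixes the model and states the hardness hypothesis. Section~\ref{sec:results} presents the results and algorithms, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:future} lists open problems.

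\section{Definitions and Background}\label{sec:def}

Fix a list size $k\geq1$ and a finite label space $\Y$ with $|\Y|>k$. We write $q=k+1$ throughout.

\paragraph{Margin.}
A score vector $s\in\mathbb{R}^{\Y}$ is \emph{good for} a label $y$ if
\begin{itemize}
\item $s_y>s_j$ for every $j\neq y$, and
\item $s_y-s_j\geq1$ for all but at most $k$ labels $j$ (the label $y$ is one of the exceptions).
\end{itemize}
When $|\Y|=q$, the second condition reads $s_y-\min_js_j\geq1$. Adding a constant to all scores, or increasing $s_y$, preserves goodness.

Let $n$ be a positive integer. A sequence $S=\{(x_t,y_t)\}_{t=1}^T$ in $\mathbb{R}^d\times\Y$ is \emph{$n$-separable} if $\|x_t\|\leq1$ for all $t$ and there is a matrix $W$, with rows $(w_y)_{y\in\Y}$, such that
\[
\|W\|^2:=\sum_y\|w_y\|^2\leq n
\qquad\text{and}\qquad Wx_t\text{ is good for }y_t\text{ for every }t.
\]
This is the margin condition of \citet{MSTY23}, rescaled so that $n$ stands for $R^2/\gamma^2$.

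\paragraph{Learning Rules.}
In round $t$ a learner sees $x_t$, outputs a list of $k$ labels, and then sees $y_t$. It errs if $y_t$ is not on the list. For a deterministic learner $\A$ we write $\A(x;S)$ for its list on the point $x$ after the history $S$. Learners are told $n$, although none of our algorithms uses it.

Let $\M(\A;n)$ be the supremum of the (expected) number of mistakes over all $n$-separable sequences, in all dimensions, and put
\[
\rate(\A)=\limsup_{n\to\infty}\frac{\M(\A;n)}{n}.
\]
A learner runs in \emph{polynomial time} if, on rational inputs, each prediction takes time polynomial in $n$ and in the bit length of the input so far. By adding a clock we may assume this also on inputs that are not separable. Randomized algorithms may draw uniform integers from a given range.

\paragraph{The List Perceptron.}
The algorithm starts from $W=0$ and predicts the $k$ labels with the highest scores $w_y\cdot x_t$. After a mistake it adds $kx_t$ to $w_{y_t}$ and subtracts $x_t$ from each $w_y$ on its list. Theorem~1 of \citet{MSTY23} states that it makes at most $k(k+1)n$ mistakes on any $n$-separable sequence.

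\paragraph{Random CSPs.}
Let $P:\{\pm1\}^K\to\{0,1\}$ be a predicate. A \emph{constraint} is an ordered $K$-tuple of literals on distinct variables. An assignment satisfies it if $P$ accepts the values of these literals. The \emph{value} of an instance is the largest fraction of its constraints satisfied by one assignment. A \emph{random instance} with $N$ variables and density $\Delta$ consists of $\Delta N$ independent uniform constraints.

An algorithm \emph{$\eta$-refutes} $P$ at density $\Delta$ if, as $N\to\infty$,
\begin{itemize}
\item on every instance of value at least $1-\eta$, it outputs ``exceptional'' with probability at least $3/4$;
\item on a random instance, it outputs ``typical'' with probability $1-o(1)$.
\end{itemize}
A distribution on $\{\pm1\}^K$ is \emph{pairwise uniform} if every two coordinates are independent unbiased bits. The predicate $P$ \emph{supports} it if $P=1$ on its support.

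\begin{hypothesis}[\citealp{BKS13}]\label{hyp}
Let $P$ support a pairwise uniform distribution. For every constant $\Delta$ and every $\eta>0$, no polynomial-time algorithm $\eta$-refutes $P$ at density $\Delta$.
\end{hypothesis}

Barak, Kindler and Steurer conjecture more generally that the basic semidefinite relaxation is optimal on random instances of every predicate. Hypothesis~\ref{hyp} is the case in which that relaxation has value $1-o(1)$. As in \citet{DLS13}, we allow the refuting algorithm to be randomized. We need this only for randomized learners.

The hypothesis extends Feige's hypothesis on random 3-SAT. As evidence for it, \citet*{KMOW17} proved that the sum-of-squares hierarchy needs degree $\Omega(N)$ to refute these instances.

\section{Results}\label{sec:results}

\subsection{Warmup: The List Perceptron Analysis Is Tight}

\begin{prop}\label{prop:perc}
Let $|\Y|=k+1$. With any tie-breaking rule, the List Perceptron has rate exactly $k(k+1)$.
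\end{prop}

The proof shows where the constant comes from. To obtain a margin with $k+1$ labels, it suffices to lower the score of one hidden label $b$ by $1$. The correct label can then be any $y\neq b$. Averaged over $b$, the label $y$ leads the others by only $1/k$.

We supply this lead through a coordinate that is private to the example, a device familiar from \citet{FS99}. It costs $1/(k(k+1))$ in squared norm per example. The rest of the score vector has mean zero given $y$, and it is computed from coordinates shared by many examples. Its cost is negligible, and the Perceptron's updates on those coordinates cancel.

\subsection{Polynomial-Time Learners}

\begin{theorem}[Computational Lower Bound]\label{thm:hard}
Assume Hypothesis~\ref{hyp}. For every $k\geq1$ and every finite $\Y$ with $|\Y|>k$:
\begin{enumerate}
\item Every polynomial-time deterministic learner has rate at least $k(k+1)$.
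\item Every polynomial-time randomized learner has rate at least $k$.
\end{enumerate}
\end{theorem}

The warmup hides $y$ from first moments only. Second moments still reveal it, because the score of $y$ is never the one that is lowered. We repair this by giving $y$, very rarely, a very large score. Such an outlier equalizes the variances, barely moves the mean, and is consistent with $y$ being correct. Once two moments match, the scores can be written as sums of pairwise uniform bits, and Hypothesis~\ref{hyp} applies.

Item~1 is matched by the List Perceptron. Item~2 is matched by the algorithm in Figure~\ref{fig:rand}. It combines a passive-aggressive update \citep{CDKSS06} with randomization according to the gap between scores, in the spirit of \citet{vdH20}.

\begin{theorem}[Randomized List Perceptron]\label{thm:rand}
The algorithm in Figure~\ref{fig:rand} runs in polynomial time and makes at most $kn$ mistakes in expectation on every $n$-separable sequence.
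\end{theorem}

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}\textbf{Randomized List Perceptron}\end{center}
Start with $W=0$. In round $t$:
\begin{enumerate}
\item Compute $s=Wx_t$. For $J\subseteq\Y$ with $|J|>k$ and for $y\in J$, let
\[
g(y,J)=\max\Bigl\{0,\ |J|-k+\sum_{j\in J}(s_j-s_y)\Bigr\},\qquad
d_y=\max_{J\ni y,\ |J|>k}\ \frac{g(y,J)^2}{|J|(|J|-1)}.
\]
\item Output a random list that contains each $y$ with probability at least $p_y=\max\{0,1-kd_y\}$.
\item On seeing $y_t$, take a set $J$ attaining $d_{y_t}$ and let $\tau=g(y_t,J)/(|J|(|J|-1))$. Add $(|J|-1)\tau x_t$ to $w_{y_t}$, and subtract $\tau x_t$ from $w_j$ for each $j\in J\setminus\{y_t\}$.
\end{enumerate}
\end{tcolorbox}
\caption{The update is made in every round and does not depend on the sampled list.}\label{fig:rand}
\end{figure}

\subsection{Unrestricted Learners}

\begin{theorem}[Unconditional Bounds]\label{thm:unres}
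There are numbers $C_k\leq8\ln(2k+2)$, with $C_k=(1+o(1))\ln k$, such that for every finite $\Y$ with $|\Y|>k$:
\begin{enumerate}
\item Some randomized learner has $\M(\A;n)\leq C_kn$ for all $n$, and some deterministic learner has $\M(\A;n)\leq(k+1)C_kn$ for all $n$.
\item Every randomized learner has rate at least $\sum_{j=2}^{k+1}1/j$, and every deterministic learner has rate at least $k+1$.
\end{enumerate}
\end{theorem}

The learners in Item~1 appear in Figure~\ref{fig:pool}. They run a weighted vote \citep{LW94} over Perceptrons that branch when they err. Splitting copies of a learner over missing information is a technique of \citet{AL99}. Here the missing information is which label on the list lies far below the correct one.

\begin{figure}[ht]
\begin{tcolorbox}
\begin{center}\textbf{Branching Perceptrons}\end{center}
\textbf{Parameters:} $\theta\in(0,1)$ and $\lambda>0$ with $\varphi:=e^{-\lambda\theta^2}+ke^{-\lambda(1-\theta)^2}<1$.

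Keep a pool of weighted matrices, initially $W=0$ with weight $1$. In round $t$:
\begin{enumerate}
\item Each $W$ in the pool proposes the top $k$ labels of $Wx_t$. Let $\pi(y)$ be the fraction of the total weight whose proposal contains $y$.
\item \emph{Randomized version:} output the proposal of a member drawn in proportion to its weight. \emph{Deterministic version:} output the top $k$ labels of $\pi$, and skip Step~3 if this list is correct.
\item Replace each $W$ whose proposal misses $y_t$ by $k+1$ copies:
\begin{itemize}
\item In one copy, add $\theta x_t$ to $w_{y_t}$ and multiply the weight by $e^{-\lambda\theta^2}$.
\item In the copy for each proposed label $b$, subtract $(1-\theta)x_t$ from $w_b$ and multiply the weight by $e^{-\lambda(1-\theta)^2}$.
\end{itemize}
\end{enumerate}
\end{tcolorbox}
\caption{The learners of Theorem~\ref{thm:unres}.}\label{fig:pool}
\end{figure}

For $k\geq35$ we have $8\ln(2k+2)<k$, so these learners beat both bounds of Theorem~\ref{thm:hard}. With $\theta=1/2$ and $\lambda=4\ln(2k+2)$, the deterministic one runs in time $2^{O(n)}$ times a polynomial on $n$-separable inputs. It can also be simulated in polynomial space, by enumerating the pool. Hence an unconditional proof of Theorem~\ref{thm:hard} would imply $\mathsf{P}\neq\mathsf{PSPACE}$.

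Our reduction has $n=\Theta(N)$. So if Hypothesis~\ref{hyp} holds against time $2^{o(N)}$, then Theorem~\ref{thm:hard} holds against time $2^{o(n)}$ times a polynomial, and exponential time is necessary as well as sufficient to beat the List Perceptron for $k\geq35$.

\section{Proofs}\label{sec:proofs}

All our hard sequences use $q$ labels. The following lemma shows that this loses nothing.

\begin{lemma}\label{lem:labels}
Let $\A$ be a learner for $\Y$, let $\Y_0\subseteq\Y$ have size $q$, and let $\delta\in(0,1)$ be rational. There is a learner $\A'$ for $\Y_0$ with $\rate(\A')\leq\rate(\A)/(1-\delta)^2$. If $\A$ is deterministic or runs in polynomial time, so does $\A'$.
\end{lemma}

\begin{proof}
The learner $\A'$ replaces each $x$ by $(\delta,(1-\delta)x)$, which lies in the unit ball. It runs $\A$ with parameter $n'=\lceil n/(1-\delta)^2+q/\delta^2\rceil$ and replaces labels outside $\Y_0$ on the resulting list by unused labels of $\Y_0$. It errs only when $\A$ does, so it suffices to show that the new sequence is $n'$-separable over $\Y$.

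Let $W$ witness that the original sequence is $n$-separable over $\Y_0$. Subtract the average row from every row. This preserves goodness, does not increase the norm, and makes the top score nonnegative. Now use the row $(1/\delta,\,w_y/(1-\delta))$ for $y\in\Y_0$, and the zero row for the other labels. Scores in $\Y_0$ rise by $1$, so every label outside $\Y_0$ is at least $1$ below the correct one. The squared norm is at most $n'$.
\end{proof}

In the lower bounds we may therefore take $\Y=\mathbb{Z}_q$. A list then omits exactly one label. Let $\one_j\in\mathbb{R}^q$ be the indicator vector of label $j$, let $\one$ be the all-ones vector, and put $f_j=\one_j-\one/q$. Then
\begin{equation}\label{eq:f}
\sum_jf_j=0,\qquad \|f_j\|^2=\frac kq,\qquad \sum_jf_jf_j^\top=\Pi:=I-\frac{\one\one^\top}{q}.
\end{equation}
If $b\neq y$ and $\xi>0$, then $-f_b+\xi f_y$ is good for $y$. We use $e_t$ for a unit coordinate vector of the input space that first appears in round $t$.

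\subsection{Warmup}

\begin{proof}[Proof of Proposition~\ref{prop:perc}]
Only the lower bound is needed. With $q$ labels, the update after a mistake is $W\leftarrow W+qf_{y_t}x_t^\top$. Fix $\xi\in(0,1/3)$, and then $\delta\in(0,\xi)$ with $8q^3\delta^2<\xi$. The input space has the coordinates $e_1,\dots,e_T$, one more coordinate $e_0$, and a separate copy of $\mathbb{R}^q$ that we call the shared block.

In rounds $t\leq q$, present $x_t=(e_0+e_t)/2$, and let $y_t$ be the label that the Perceptron omits. Labels that have already appeared score higher than the others, so each label appears once.

After that, sweep repeatedly through the $qk$ pairs $(b,y)$ with $b\neq y$. For the current pair, let $t'$ be the latest earlier round with label $y$, and present
\[
x_t=e_t-\xi e_{t'}+\delta u_t,\qquad y_t=y,\qquad\text{where } u_t=-f_b-f_y/k
\]
lies in the shared block. Since $\|u_t\|\leq2$, all points have norm at most $R=1+3\xi$.

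We show by induction that every round is a mistake. The coordinate $e_{t'}$ has so far been used only in round $t'$, so $We_{t'}$ is $qf_y$ or $qf_y/2$. Thus the term $-\xi e_{t'}$ puts $y$ at least $\xi$ below every other label. By~\eqref{eq:f}, $\sum_{b\neq y}(-f_b-f_y/k)=0$ for each $y$. Hence the updates to the shared block cancel over each full sweep. Fewer than $qk$ updates remain, and they change each score by at most $4q^3\delta^2<\xi/2$. Finally, $We_t=0$. So $y$ has the strictly lowest score and is omitted.

Define $W^\star$ to be $I/\delta$ on the shared block, with $W^\star e_0=0$ and $W^\star e_t=z_tf_{y_t}$. Here $z_t=2$ for $t\leq q$, and $z_t=z:=1/k+3\xi\leq2$ afterwards. For $t\leq q$ we get $W^\star x_t=f_{y_t}$. For $t>q$ we get
\[
W^\star x_t=-f_b+\xi(3-z_{t'})f_y .
\]
Both vectors are good for $y_t$, and $\|W^\star\|^2=Tz^2k/q+O(1)$ as $T\to\infty$.

Dividing all points by $R$ does not change the Perceptron's rankings. It therefore makes $T$ mistakes on an $n$-separable sequence with $n=TR^2z^2k/q+O(1)$. Its rate is at least $q/(kR^2z^2)$, which tends to $kq$ as $\xi\to0$.
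\end{proof}

\subsection{A Pairwise Uniform Election}

View $z\in\{\pm1\}^{\mathbb{Z}_q\times[r]}$ as $r$ votes for or against each of $q$ candidates. Let $B(z)\in\mathbb{Z}^q$ be the vector of totals, $B_j(z)=\sum_{i=1}^rz_{j,i}$. We construct pairwise uniform votes under which candidate $0$, given a small head start, always wins and finishes well ahead of last place. Matching moments by means of a rare outlier is common in statistical query lower bounds (see e.g.\ \citealp{DKS17}). Here the outlier must also preserve the winner.

\begin{lemma}\label{lem:vote}
For every $h>1/k$ there are positive integers $r,c$ such that the predicate
\[
P(z)=1\quad\Longleftrightarrow\quad B(z)/c+h\one_0\ \text{ is good for }0
\]
supports a pairwise uniform distribution on $\{\pm1\}^{\mathbb{Z}_q\times[r]}$.
\end{lemma}

\begin{proof}
\emph{Step 1: scores with isotropic covariance.}
For a large integer $\Lambda$, put
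\[
a=k\Lambda-1,\qquad p=\frac{q}{a^2},\qquad \mu=\frac{1+pa}{k},\qquad\sigma^2=\frac{1-p}{k}.
\]
Since $pa=q/a\to0$, we can fix $\Lambda$ so that $p<1$ and $\mu<h$. Define a random vector $V$ by
\[
V=\begin{cases}
-f_b&\text{with probability }(1-p)/k,\text{ for each }b\neq0,\\
\Lambda f_0&\text{with probability }p.
\end{cases}
\]
In every outcome, coordinate $0$ is a maximum of $V$, possibly tied, and it exceeds the minimum by at least $1$. By~\eqref{eq:f},
\[
\E V=\Bigl(\frac{1-p}{k}+p\Lambda\Bigr)f_0=\mu f_0,\qquad
\E VV^\top=\sigma^2(\Pi-f_0f_0^\top)+p\Lambda^2f_0f_0^\top .
\]
Thus $\operatorname{Cov}(V)=\sigma^2\Pi+(p\Lambda^2-\sigma^2-\mu^2)f_0f_0^\top$. The second term vanishes, because
\[
k^2(p\Lambda^2-\sigma^2-\mu^2)=p(a+1)^2-k(1-p)-(1+pa)^2=(1-p)(pa^2-q)=0 .
\]
Let $\zeta$ be independent of $V$, equal to each of $\pm1$ with probability $\sigma^2/(2q)$, and equal to $0$ otherwise. Set
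\[
Z=V-\mu f_0+\zeta\one .
\]
Then $\E Z=0$ and $\E ZZ^\top=\sigma^2\Pi+\sigma^2\one\one^\top/q=\sigma^2I$. Moreover, $Z+h\one_0$ differs from $V+(h-\mu)\one_0$ by a multiple of $\one$. Since $h>\mu$, it is always good for $0$.

\emph{Step 2: from scores to votes.}
The vector $Z$ takes finitely many values, all rational, and $\sigma^2>0$ is rational. So we can choose a positive integer $c$ such that all entries of $cZ$ are even integers, $r=c^2\sigma^2$ is an even integer, and $c\|Z\|_\infty\leq r$ always. Any sufficiently large multiple of twice a common denominator will do.

Draw $Z$. Then, independently for each $j$, draw $(z_{j,1},\dots,z_{j,r})$ uniformly among the strings with sum $cZ_j$. Such strings exist by the choice of $c$. We have $B(z)=cZ$, so $P(z)=1$ always. By symmetry within each block,
\begin{align*}
\E z_{j,i}&=\E B_j/r=0,\\
\E z_{j,i}z_{j,i'}&=\frac{\E B_j^2-r}{r(r-1)}=0&&(i\neq i'),\\
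\E z_{j,i}z_{j',i'}&=\E B_jB_{j'}/r^2=0&&(j\neq j').
\end{align*}
For $\pm1$ variables these identities are equivalent to pairwise uniformity.
\end{proof}

\subsection{Computational Lower Bound}

We first turn constraints into examples.

\begin{lemma}\label{lem:encode}
For every rational $\varepsilon>0$ there are a predicate $P$ supporting a pairwise uniform distribution, a positive integer $D$, and a number $\eta>0$ for which the following holds for all large $N$. Put
\[
T=DN,\qquad m=2qT,\qquad n=\Bigl\lfloor\frac{(1+\varepsilon)T}{kq}\Bigr\rfloor .
\]
A deterministic polynomial-time map takes an instance of $P$ with $N$ variables and $m$ constraints to examples $(x_1,y_1),\dots,(x_m,y_m)$ such that:
\begin{enumerate}
\item[(a)] For a random instance, the labels are independent, uniform on $\mathbb{Z}_q$, and independent of $(x_1,\dots,x_m)$.
\item[(b)] If the instance has value at least $1-\eta$, then every subsequence of at most $T$ examples is $n$-separable.
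\end{enumerate}
\end{lemma}

\begin{proof}
Choose $h>1/k$ and a rational $\delta\in(0,1)$ with
\begin{equation}\label{eq:room}
\frac{kh^2}{q(1-\delta)^2}<\frac{1+\varepsilon}{kq}.
\end{equation}
Take $P,r,c$ from Lemma~\ref{lem:vote}, and let $K=qr$. We fix $D$ and $\eta$ at the end.

\emph{The map.} A constraint $C$ consists of $q$ blocks of $r$ literals, indexed by $\mathbb{Z}_q$. Rotating it by $y$ moves block $j$ to position $j+y$. Call a constraint \emph{canonical} if its variable of smallest index lies in block $0$. Each $C$ has exactly one canonical rotation. Denote it by $\bar C$, and denote the amount of rotation by $y(C)$.

Let $\psi(\bar C)\in\{0,\pm1\}^{[N]\times\mathbb{Z}_q}$ have, in position $(i,j)$, the sign with which variable $i$ occurs in block $j$ of $\bar C$, and $0$ if it does not occur there. Map the $t$'th constraint $C_t$ to
\[
x_t=\frac{\delta}{K}\,\psi(\bar C_t)+(1-\delta)e_t,\qquad y_t=y(C_t),
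\]
where $e_1,\dots,e_m$ are additional coordinates. Since $\|\psi(\bar C_t)\|=\sqrt K$, we have $\|x_t\|\leq1$.

\emph{Proof of (a).} The map $C\mapsto(\bar C,y(C))$ is a bijection from the set of constraints onto the product of the set of canonical constraints with $\mathbb{Z}_q$. So for a uniform $C$, the label $y(C)$ is uniform and independent of $\bar C$. The constraints are independent, and $x_t$ depends only on $t$ and $\bar C_t$.

\emph{Proof of (b).} Let $\alpha\in\{\pm1\}^N$ violate at most $\eta m$ constraints, and let $I\subseteq[m]$ have size at most $T$. Put $h'=2r/c+1$. Let $h_t=h$ if $\alpha$ satisfies $C_t$, and let $h_t=h'$ otherwise. Define $W$ on the coordinate vectors by
\[
We_{(i,j)}=\frac{K\alpha_i}{c\delta}\,\one_j,\qquad
We_t=\begin{cases}h_tf_{y_t}/(1-\delta)&t\in I,\\0&t\notin I.\end{cases}
\]
Fix $t\in I$, and let $z$ be the values under $\alpha$ of the literals of $C_t$. Block $j$ of $\bar C_t$ is block $j-y_t$ of $C_t$, so
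\[
(Wx_t)_j=B_{j-y_t}(z)/c+h_t(f_{y_t})_j .
\]
Up to an additive constant, this is the vector $B(z)/c+h_t\one_0$ rotated by $y_t$. If $\alpha$ satisfies $C_t$, it is good for $y_t$ by the definition of $P$. Otherwise $y_t$ leads every other label by at least $h'-2r/c=1$, and it is good again. Finally,
\[
\frac{\|W\|^2}{T}\leq\frac{qK^2}{c^2\delta^2D}+\frac{k}{q(1-\delta)^2}\bigl(h^2+2q\eta\,h'^2\bigr).
\]
By~\eqref{eq:room}, we can choose $D$ large and $\eta$ small so that the right side is a constant strictly below $(1+\varepsilon)/(kq)$. Then $\|W\|^2\leq n$ for all large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Lemma~\ref{lem:labels} we may assume $\Y=\mathbb{Z}_q$. In each item we turn a better learner into an algorithm that $\eta$-refutes $P$ at the constant density $2qD$.

\emph{Item 1.} Let $\A$ be a polynomial-time deterministic learner with $\rate(\A)<kq$. Choose a rational $\varepsilon>0$ with $(1+\varepsilon)\rate(\A)<kq$, and apply Lemma~\ref{lem:encode}. For all large $N$ we have $\M(\A;n)<T$.

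Given an instance, compute its examples and let $S$ be the empty sequence. For $t=1,\dots,m$, append $(x_t,y_t)$ to $S$ if $|S|<T$ and $y_t\notin\A(x_t;S)$. Output ``typical'' if $|S|=T$ at the end, and ``exceptional'' otherwise. This takes polynomial time.

When $\A$ is run on the final sequence $S$, it sees exactly the histories that it saw when the examples were appended. It therefore errs on every example of $S$. If the instance has value at least $1-\eta$, then $S$ is $n$-separable by~(b). Hence $|S|\leq\M(\A;n)<T$, and the output is ``exceptional''.

If the instance is random, then by~(a) the label $y_t$ is omitted with probability exactly $1/q$, conditionally on $x_t$ and all earlier examples. So $|S|$ is distributed as $\min\{T,\operatorname{Bin}(2qT,1/q)\}$, which equals $T$ with probability $1-o(1)$. This contradicts Hypothesis~\ref{hyp}.

\emph{Item 2.} Let $\A$ be a polynomial-time randomized learner with $\rate(\A)<k$. Choose a rational $\varepsilon>0$ with $(1+\varepsilon)\rate(\A)<k$, and apply Lemma~\ref{lem:encode}. There is a rational $\kappa\in(0,1/2)$ such that $\M(\A;n)\leq(1-2\kappa)T/q$ for all large $N$.

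Run $\A$ on the first $T$ examples $\lceil2/\kappa\rceil$ times, with independent coins. Output ``exceptional'' if some run makes at most $(1-\kappa)T/q$ mistakes, and ``typical'' otherwise.

Suppose the value is at least $1-\eta$. By~(b) and Markov's inequality, each run exceeds the threshold with probability at most $(1-2\kappa)/(1-\kappa)\leq1-\kappa$. All runs do so with probability at most $e^{-2}<1/4$.

Suppose the instance is random. By~(a), the number of mistakes in each run has distribution $\operatorname{Bin}(T,1/q)$, over the instance and the coins. By Chebyshev's inequality and a union bound over the constantly many runs, the output is ``typical'' with probability $1-o(1)$. This again contradicts Hypothesis~\ref{hyp}.
\end{proof}

\subsection{Randomized List Perceptron}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
\emph{Step 2 of the algorithm is feasible.} We show that $\sum_yp_y\leq k$. Let $J=\{y:p_y>0\}$ and $\ell=|J|$. The claim is clear if $\ell\leq k$, so assume $\ell\geq k+1$. The numbers $\ell-k+\sum_{j\in J}(s_j-s_y)$, for $y\in J$, have average $\ell-k$. By convexity of $u\mapsto\max\{0,u\}^2$,
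\[
\sum_{y\in J}d_y\geq\sum_{y\in J}\frac{g(y,J)^2}{\ell(\ell-1)}\geq\frac{(\ell-k)^2}{\ell-1}\geq\frac{\ell-k}{k}.
\]
The last step uses $k(\ell-k)-(\ell-1)=(k-1)(\ell-k-1)\geq0$. Therefore $\sum_yp_y=\ell-k\sum_{y\in J}d_y\leq k$.

To sample the list, place disjoint half-open intervals of lengths $p_y$ inside $[0,k)$. Draw $U$ uniformly from $[0,1)$, and select the labels whose intervals meet $U+\mathbb{Z}$. At most $k$ labels are selected, and $y$ is selected with probability $p_y$. Fill any remaining places arbitrarily.

\emph{The mistake bound.} Let $W^\star$ witness $n$-separability. Consider a round with label $y$ and chosen set $J$ of size $\ell$, and put $v=\ell\one_y-\sum_{j\in J}\one_j$. Then $\|v\|^2=\ell(\ell-1)$, and the update is $W'=W+\tau vx_t^\top$.

The vector $s^\star=W^\star x_t$ is good for $y$. So the differences $s^\star_y-s^\star_j$ for $j\in J$ are nonnegative, and at least $\ell-k$ of them are at least $1$. Hence $v\cdot s^\star\geq\ell-k$. If $\tau>0$, this gives $v\cdot(s^\star-s)\geq g(y,J)$. Whether or not $\tau$ is positive, it follows that
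\[
\|W-W^\star\|^2-\|W'-W^\star\|^2=2\tau\,v\cdot(s^\star-s)-\tau^2\ell(\ell-1)\|x_t\|^2\geq\frac{g(y,J)^2}{\ell(\ell-1)}=d_y .
\]
The probability of a mistake in this round is at most $1-p_y\leq kd_y$. Summing over rounds bounds the expected number of mistakes by $k\|W^\star\|^2\leq kn$.

\emph{Running time.} For given $y$ and $|J|$, an optimal $J$ consists of $y$ and the highest-scoring other labels. Each update is an affine function of $W$ whose coefficients have polynomial bit length, so bit lengths grow polynomially. With consecutive intervals, $U$ may be drawn from the grid given by a common denominator of the $p_y$.
\end{proof}

\subsection{Unrestricted Learners}

\begin{proof}[Proof of Theorem~\ref{thm:unres}, Item 1]
Let $W^\star$ witness $n$-separability. We claim that the pool always contains a matrix $W$ whose weight is at least
\[
\exp\bigl(-\lambda(\|W^\star\|^2-\|W-W^\star\|^2)\bigr)\geq e^{-\lambda n}.
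\]
This holds initially. Suppose such a $W$ is replaced in round $t$, and write $y=y_t$, $s=Wx_t$ and $s^\star=W^\star x_t$. The proposal of $W$, together with $y$, contains $k+1$ labels. So some proposed label $b$ has $s^\star_y-s^\star_b\geq1$. Since $s_b\geq s_y$,
\[
(s_y^\star-s_y)+(s_b-s_b^\star)\geq1 .
\]
If $s^\star_y-s_y\geq\theta$, adding $\theta x_t$ to $w_y$ lowers $\|W-W^\star\|^2$ by at least $2\theta^2-\theta^2=\theta^2$. Otherwise $s_b-s_b^\star\geq1-\theta$, and subtracting $(1-\theta)x_t$ from $w_b$ lowers it by at least $(1-\theta)^2$. In either case the corresponding copy satisfies the claim.

Each execution of Step~3 multiplies the total weight by $1-(1-\varphi)(1-\pi(y_t))$. The total starts at $1$ and stays at least $e^{-\lambda n}$. Summing over the rounds in which Step~3 is executed, we get
\[
\sum_t\bigl(1-\pi(y_t)\bigr)\leq\frac{\lambda n}{1-\varphi}.
\]
For the randomized version, the left side is the expected number of mistakes. For the deterministic version, $\sum_y\pi(y)=k$ implies $\pi(y_t)\leq k/(k+1)$ at each mistake. It therefore makes at most $(k+1)\lambda n/(1-\varphi)$ mistakes.

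It remains to choose the parameters. Taking $\theta=1/2$ and $\lambda=4\ln(2k+2)$ gives $\varphi=1/2$ and $\lambda/(1-\varphi)=8\ln(2k+2)$. For large $k$, take instead
\[
\theta=(\ln k)^{-1/3},\qquad\lambda=\frac{\ln k+(\ln k)^{1/3}}{(1-\theta)^2}.
\]
Then $\varphi\leq2e^{-(\ln k)^{1/3}}=o(1)$ and $\lambda/(1-\varphi)=(1+o(1))\ln k$. Let $C_k$ be the smaller of the available bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unres}, Item 2]
By Lemma~\ref{lem:labels} we may assume $\Y=\mathbb{Z}_q$. Fix $\delta\in(0,1)$. The adversary plays $m$ phases. In phase $i$ it presents the points $x_t=(1-\delta)v_i+\delta e_t$, where $v_1,\dots,v_m$ are additional unit coordinate vectors. It will ensure that some label $b_i$ does not appear in phase $i$.

Define $Wv_i=-f_{b_i}/(1-\delta)$ and $We_t=2^{-t}f_{y_t}$. Then $Wx_t=-f_{b_i}+\delta2^{-t}f_{y_t}$ is good for $y_t$. Every such sequence is therefore $n$-separable for
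\[
n=\Bigl\lceil\frac{mk}{q(1-\delta)^2}\Bigr\rceil+1 .
\]

Against a deterministic learner, each phase has $k$ rounds, and $y_t$ is always the omitted label. At most $k$ labels appear in a phase, and the learner makes $mk$ mistakes. Letting $m\to\infty$ and then $\delta\to0$ shows that its rate is at least $q$.

Against a randomized learner, draw the labels independently and uniformly, and end a phase as soon as $k$ distinct labels have appeared in it. The expected length of a phase is $q\sum_{j=2}^q1/j$. Each round that is played is a mistake with conditional probability $1/q$. To keep the dimension finite, stop after at most $T$ rounds in total. As $T\to\infty$, the expected number of mistakes tends to $m\sum_{j=2}^q1/j$. Letting $m\to\infty$ and then $\delta\to0$, the rate is at least $\frac qk\sum_{j=2}^q1/j$.
\end{proof}

\section{Future Research}\label{sec:future}

\begin{enumerate}
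\item Is the optimal rate of unrestricted deterministic learners of order $k$, of order $k\ln k$, or in between? By Theorem~3 of \citet{MSTY23}, this asks for the $(k+1)$-ary Littlestone dimension of the class of $n$-separable sequences.
\item Our unrestricted learners beat the polynomial-time bounds for $k\geq35$. For $k=1$ they cannot be beaten, by the lower bounds in the last proof. Is there already a gap at $k=2$?
\item Theorem~\ref{thm:hard} uses Hypothesis~\ref{hyp} only for the election predicates of Lemma~\ref{lem:vote}. Can it be based on Feige's 3-SAT hypothesis, or on a standard cryptographic assumption?
\end{enumerate}

\end{document}
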